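# DNN-based Topology Optimisation: Positive Filters and Optimal Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis and Jacot showed that a wide neural network with a random Fourier embedding acts in topology optimisation as a convolution filter: as the embedding dimension $n_0$ tends to infinity, its Neural Tangent Kernel (NTK) tends to $C+g\star g$. Their $g$ is only known to be square integrable, whereas a density filter is a local average with non-negative weights. We strengthen their result in three ways. We give a necessary and sufficient condition for $g$ to exist. We prove that in dimensions $d=2,3$ an embedding with Cauchy frequencies makes $g$ positive, radially decreasing and exponentially localised, for every depth, bias and Lipschitz activation. This fails in dimension four, and with Gaussian frequencies the filter of a ReLU network takes both signs outside every ball. Finally, we show that the best uniform error of an $n_0$-dimensional normalised embedding has exact order $n_0^{-1/2-\gamma/d}$, where $\gamma$ is the tail exponent of the frequencies.

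## 1 Introduction

The SIMP method of topology optimisation searches for a stiff structure by adjusting a density of material on a grid. It is usually regularised with a density filter [2, 3], which replaces the design variable at each point by a weighted average of nearby values. Since the weights are non-negative, the filter preserves order and bounds, and it does not overshoot near an interface.

The density can also be generated by a network that takes coordinates as inputs [4]. Dupuis and Jacot [1] analysed this method with the NTK [5], and found that at infinite width the NTK takes the place of the square of a filter. As in [6], they use Fourier features [7] to make the NTK spatially invariant. Their square root theorem [1, Section 3.2.2 and Appendix E] states that if the embedding kernel $k$ is radial, non-negative and integrable, then
$$\lim_{n_0\to\infty}\Theta_\infty(\varphi(p),\varphi(p'))=C+(g\star g)(p-p') \tag{1}$$
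for a constant $C$ and a function $g$.

This $g$ is an inverse Fourier transform in $L^2$, so the theorem does not say whether it is non-negative, integrable or local. Nor does it say how large $n_0$ must be. We answer both questions.

Convolution roots of radial kernels have been studied under support constraints [8], and it is classical that non-trivial Gaussian mixtures with bounded variances are not infinitely divisible [9]. We know of no earlier result on the sign of the NTK filter. For the uniform approximation of $k$ itself, independent features give the rate $n_0^{-1/2}$ [10]. For Matérn kernels, equispaced frequencies give $n_0^{-\gamma/d}$ [11], and the exponent $1/2+\gamma/d$ is conjectured in [11] for their root mean square error. The same exponent appears in $n$-term trigonometric approximation with unconstrained coefficients [12]. An embedding requires positive coefficients, and its error must also be small near the diagonal, where the ReLU NTK is singular.

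### 1.1 Our contribution

We work at infinite width, as in [1].

- We characterise the pairs of a network and a radial kernel for which (1) holds. Neither $k\ge0$ nor $k\in L^1$ is needed (Proposition 3.1).
- In dimensions two and three, we give embeddings for which $g$ is a true density filter for all networks at once (Theorem 3.2). The key tool is a theorem of Steutel and Kristiansen. We also compute the radius of this filter (Proposition 4.1).
- We show that the Gaussian embedding of [1] does not give a density filter (Theorem 3.3), and that Theorem 3.2 is sharp in smoothness and, among Matérn kernels, in dimension (Proposition 3.4 and Corollary 3.5).
- We replace the limit in (1) by matching upper and lower bounds at finite $n_0$ (Theorem 3.6).

The proofs are in the appendices.

## 2 Presentation of the method

Throughout, $d\ge2$ and $\mathcal Ff(w)=\int f(x)e^{-iw\cdot x}dx$. We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions.

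### 2.1 SIMP with a filter

We recall the setting of [1]. Pre-densities $X\in\mathbb R^N$ at points $p_1,\dots,p_N$ give densities $y_i=\sigma(x_i+\bar b(X))$, where $\sigma$ is the sigmoid and $\bar b(X)$ fixes the total volume. The Jacobian $D_X$ of $X\mapsto Y$ is symmetric and vanishes on constant vectors. If $X=T\bar X$ for a linear map $T$, the gradient flow of the compliance $\mathcal C$ in $\bar X$ gives
$$\partial_tY=-D_X\,TT^*\,D_X\nabla_Y\mathcal C. \tag{2}$$
If $X$ is generated by an infinitely wide network, (2) holds with the Gram matrix of $\Theta_\infty$ in place of $TT^*$.

Suppose that (1) holds with $g$ even, and set $(T\bar X)_i=(g\star\bar X)(p_i)$ for a design field $\bar X\in L^2(\mathbb R^d)$. Then $(TT^*)_{ij}=(g\star g)(p_i-p_j)$, so the two evolutions coincide. If $g$ is non-negative and integrable, we can rescale time so that $\int g=1$, and $T$ is then a weighted average.

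### 2.2 Neural networks

A *network* is given by a depth $L\ge2$, a bias parameter $\beta\in[0,1)$ with $\alpha^2=1-\beta^2$, and a non-constant Lipschitz activation $\mu$ with $\mathbb E\mu(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. These are the assumptions of [1].

Let $\mu=\sum_jc_jh_j$ in the orthonormal Hermite basis. The dual activation is $\hat\mu(t)=\sum_jc_j^2t^j$. For standard Gaussians $Z,Z'$ with correlation $t$, we have $\hat\mu(t)=\mathbb E\mu(Z)\mu(Z')$ and $\hat\mu'(t)=\mathbb E\dot\mu(Z)\dot\mu(Z')$ [13].

For inputs with $|z|^2=|z'|^2=n_0$, the limiting NTK is $\Theta_\infty(z,z')=\kappa(z^Tz'/n_0)$, where $\kappa=\kappa_L$ and
$$s_1=\kappa_1=\beta^2+\alpha^2t,\qquad s_{l+1}=\beta^2+\alpha^2\hat\mu(s_l),\qquad \kappa_{l+1}=s_{l+1}+\alpha^2\hat\mu'(s_l)\,\kappa_l. \tag{3}$$
By Lemma A.1,
$$\kappa(t)=\sum_{n\ge0}a_nt^n,\qquad a_n\ge0,\qquad\sum_na_n<\infty.$$
Moreover $a_1>0$ if $\beta>0$ or $\mathbb E[Z\mu(Z)]\ne0$. In particular $a_1>0$ for every ReLU network.

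### 2.3 Embeddings

An embedding $\varphi$ with values in $\mathbb R^{n_0}$ is *normalised* if $|\varphi(p)|^2=n_0$ for all $p$. For a probability measure $P$, write $k_P(x)=\int\cos(w\cdot x)\,dP(w)$. If $P=\sum_i\lambda_i\delta_{w_i}$ has at most $n_0/2$ atoms, its *Fourier embedding* is
$$\varphi(p)=\sqrt{n_0}\,\big(\sqrt{\lambda_i}\cos(w_i\cdot p),\ \sqrt{\lambda_i}\sin(w_i\cdot p)\big)_i,$$
padded with zeros if necessary. It is normalised, and its NTK $\kappa(k_P(p-p'))$ is exactly translation invariant.

A *radial kernel* is a function $k=k_{\mathbb Q}$, where $\mathbb Q\neq\delta_0$ is a rotation invariant probability measure. With equal weights and frequencies drawn independently from $\mathbb Q$, the left side of (1) equals $\kappa(k(p-p'))$ almost surely. The phase-shifted sine features of [1] have the same limit.

**Definition 2.1.** A *filter* for a network and a radial kernel $k$ is a real function $g\in L^2(\mathbb R^d)$ such that $\kappa\circ k=C+g\star g$ for some constant $C$. It is a *density filter* if also $g\ge0$ and $g\in L^1$. The kernel $k$ is *averaging* if every network has a density filter.

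Our main examples are the Matérn kernels of smoothness $\nu>0$, for which $\mathbb Q$ has density proportional to $(1+\ell^2|w|^2)^{-\nu-d/2}$. The case $\nu=1/2$ is $k(x)=e^{-|x|/\ell}$, and we call the corresponding embedding the *Cauchy embedding*. Its frequencies can be sampled as $w=G/(\ell|Z|)$, with $G\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$ independent.

## 3 Theoretical Analysis

### 3.1 Existence of the square root

We begin with the exact range of validity of (1). Let $\mathbb Q_0$ be the restriction of $\mathbb Q$ to $\mathbb R^d\setminus\{0\}$.

**Proposition 3.1.** *A network and a radial kernel have a filter if and only if at least one of the following holds:*

1. *$\mathbb Q_0$ is absolutely continuous;*
2. *$\mathbb Q(\{0\})=0$ and $a_1=0$.*

*In that case $C=\kappa(\mathbb Q(\{0\}))$, and the filter can be chosen radial.*

Every integrable kernel satisfies the first condition, so this contains the theorem of [1] for $d\ge2$. The second condition covers, for example, a cosine network with $\beta=0$ whose frequencies all have the same non-zero length.

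### 3.2 Embeddings that give a density filter

**Theorem 3.2.** *Let $d\in\{2,3\}$, and let $k$ be integrable and of the form*
$$k(x)=\int_{(0,\infty)}e^{-m|x|}\,dP(m)$$
*for a probability measure $P$. Then every network has exactly one density filter. It is a mixture of Gaussian filters,*
$$g(x)=\int_{(0,\infty)}(4\pi u)^{-d/2}e^{-|x|^2/(4u)}\,d\rho(u), \tag{4}$$
*for a finite, non-zero, positive measure $\rho$. In particular, $g$ is positive and strictly decreasing in $|x|$.*

*For the Cauchy embedding, moreover, $g(x)=O(e^{-y|x|})$ as $|x|\to\infty$, for every $y<1/\ell$.*

With these embeddings, the limiting dynamics of the network is therefore SIMP with a weighted-average filter, whatever the architecture. Like the Helmholtz filter [14], $g$ may have an integrable singularity at the origin.

### 3.3 Embeddings that do not

With the Gaussian embedding, $\kappa\circ k-C$ is positive and radially decreasing. One might expect the same of its square root, but this is false.

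**Theorem 3.3.** *Let $k(x)=e^{-|x|^2/(2\ell^2)}$. Consider any network with $\mu$ not affine and $a_1>0$. Outside every ball, every filter takes both signs on sets of positive measure.*

This covers ReLU networks of every depth and bias, including the architecture used with the Gaussian embedding in [1]. The next result shows that, under the hypotheses of [1], no other smooth kernel is averaging either.

**Proposition 3.4.** *Let $k$ be a non-negative integrable radial kernel satisfying one of the following:*

- *(a) $1-k(x)=O(|x|^\gamma)$ at the origin, for some $\gamma>1$;*
- *(b) $d\ge4$, and $1-k(x)\sim c|x|$ at the origin for some $c>0$;*
- *(c) $d\ge4$, and $k$ is a Matérn kernel.*

*Then for every $\beta\in[0,1)$, some network with $L=2$ and bias parameter $\beta$ has no density filter.*

Condition (a) holds as soon as $\mathbb Q$ has a finite moment of some order greater than one. The Cauchy law has all moments of order less than one, so its tail exponent is the largest possible.

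**Corollary 3.5.** *A Matérn kernel is averaging if and only if $\nu\le1/2$ and $d\le3$. For $d\le3$ and $0<\gamma\le2$, the kernel $e^{-|x|^\gamma}$ is averaging if and only if $\gamma\le1$.*

### 3.4 Finite embeddings

It is shown in [1] that a non-constant embedding of finite dimension cannot be exactly invariant. We now determine how closely it can reproduce a given filter. Let $\Omega\subset\mathbb R^d$ be bounded with non-empty interior, and set
$$\mathcal E(\varphi)=\sup_{p,p'\in\Omega}\big|\Theta_\infty(\varphi(p),\varphi(p'))-C-(g\star g)(p-p')\big|.$$

**Theorem 3.6.** *Suppose that $k\ge0$ and that $\mathbb Q$ has a density $\asymp(1+|w|)^{-d-\gamma}$, with $\gamma>0$. Suppose that $\dot\mu$ is Lipschitz or of bounded variation. Then*
$$\inf_\varphi\mathcal E(\varphi)\asymp n_0^{-1/2-\gamma/d},$$
*where the infimum is over all normalised embeddings $\varphi:\Omega\to\mathbb R^{n_0}$ and the constants depend only on $k$, $\Omega$ and the network. For $n_0\ge2$, a Fourier embedding attains this order.*

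The assumptions allow the standardised ReLU, tanh and cosine, and all Matérn kernels, with $\gamma=2\nu$. For the density filter of the Cauchy embedding, the optimal error is of order $n_0^{-1}$ in the plane and $n_0^{-5/6}$ in space, against the Monte Carlo rate $n_0^{-1/2}$. The upper bound holds simultaneously on every mesh of $\Omega$.

## 4 Filter radius

In [1], the size of the filter is estimated from the half-maximum radius of the NTK. A density filter has a root mean square radius $R$, defined by $R^2=\int|x|^2g\big/\int g$, and this can be computed exactly.

**Proposition 4.1.** *For the Cauchy embedding in dimension $d\in\{2,3\}$,*
$$R^2=\frac{d(d+1)}2\,\ell^2\,\frac{\sum_{n\ge1}a_nn^{-d-2}}{\sum_{n\ge1}a_nn^{-d}}.$$

Thus $R\le\ell\sqrt{d(d+1)/2}$ for every architecture. Once the network is fixed, any prescribed radius is obtained by rescaling $\ell$.

## 5 Conclusion

Whether a wide network acts as a density filter depends on its embedding. In dimensions two and three, Cauchy frequencies guarantee this for every network, while Gaussian frequencies rule it out for the usual ones. The resulting kernel can be approximated by finite embeddings at an optimal rate, which is faster than Monte Carlo.

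Our positivity results concern the convolution root in (1). We make no claim about the entries of the symmetric square root of the Gram matrix on a finite grid, or about finite width. We also leave open whether some kernel outside the Matérn family, rougher than $e^{-|x|}$, is averaging when $d\ge4$.

## References

[1] B. Dupuis, A. Jacot. DNN-based topology optimisation: spatial invariance and neural tangent kernel. NeurIPS, 2021. arXiv:2106.05710.

[2] T. Bruns, D. Tortorelli. Topology optimization of non-linear elastic structures and compliant mechanisms. Comput. Methods Appl. Mech. Engrg. 190, 2001.

[3] B. Bourdin. Filters in topology optimization. Int. J. Numer. Methods Engrg. 50, 2001.

[4] A. Chandrasekhar, K. Suresh. TOuNN: topology optimization using neural networks. Struct. Multidiscip. Optim. 63, 2021.

[5] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

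[6] M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.

[7] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[8] W. Ehm, T. Gneiting, D. Richards. Convolution roots of radial positive definite functions with compact support. Trans. Amer. Math. Soc. 356, 2004.

[9] D. Kelker. Infinite divisibility and variance mixtures of the normal distribution. Ann. Math. Statist. 42, 1971.

[10] B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. NIPS, 2015.

[11] A. Barnett, P. Greengard, M. Rachh. Uniform approximation of common Gaussian process kernels using equispaced Fourier grids. arXiv:2305.11065.

[12] R. DeVore, V. Temlyakov. Nonlinear approximation by trigonometric sums. J. Fourier Anal. Appl. 2, 1995.

[13] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016.

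[14] B. Lazarov, O. Sigmund. Filters in topology optimization based on Helmholtz-type differential equations. Int. J. Numer. Methods Engrg. 86, 2011.

[15] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. ICLR, 2023.

[16] G. K. Kristiansen. A proof of Steutel's conjecture. Ann. Probab. 22, 1994.

[17] C. Berg, S. Koumandos, H. L. Pedersen. Nielsen's beta function and some infinitely divisible distributions. Math. Nachr. 294, 2021. arXiv:1905.04131.

[18] E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.

[19] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 2015. arXiv:1203.5747.

[20] H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. Math. Z. 86, 1964.

[21] J. Matoušek. Improved upper bounds for approximation by zonotopes. Acta Math. 177, 1996.

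[22] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. Constr. Approx., 2025.

## A The limiting NTK and its square root

### A.1 Properties of the limiting NTK

The power series expansion below is standard [13, 15].

**Lemma A.1.**

1. *The function $\kappa$ is a non-constant power series with non-negative summable coefficients.*
2. *If $\beta>0$ or $\mathbb E[Z\mu(Z)]\ne0$, then $a_1>0$. If $\mu$ is not affine, then $a_n>0$ for some $n\ge2$.*
3. *If $\dot\mu$ is Lipschitz or of bounded variation, then*
$$|\kappa(s)-\kappa(t)|\lesssim\frac{|s-t|}{\sqrt{1-t}}\qquad(s\in[-1,1],\ t\in[0,1)). \tag{5}$$

*Proof.* We have $\hat\mu(1)=1$ and $\hat\mu'(1)=\mathbb E\dot\mu(Z)^2<\infty$. By induction in (3), $s_l$ and $\kappa_l-s_l$ have non-negative summable coefficients, $s_l(1)=1$, and $s_l$ is not constant. This proves 1.

For 2, note that
$$a_1\ge s_L'(0)=\alpha^{2L}\prod_{l<L}\hat\mu'(s_l(0)).$$
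Each factor is at least $\hat\mu'(\beta^2)$, which is positive if $\beta>0$ or $c_1\neq0$. If $c_j\ne0$ for some $j\ge2$, then $s_L$ contains the term $\alpha^2c_j^2s_{L-1}^j$, so it has a positive coefficient of degree at least two.

For 3, let $Z,Z'$ have correlation $t\in[0,1)$. Then
$$\hat\mu'(1)-\hat\mu'(t)=\tfrac12\mathbb E(\dot\mu(Z)-\dot\mu(Z'))^2.$$
If $\dot\mu$ is Lipschitz, this is $O(1-t)$. If $\dot\mu$ has total variation $V$, it is at most $V^2\sup_a\mathbb P(a\text{ lies between }Z\text{ and }Z')$. Write $Z,Z'=S\pm S'$, with $S,S'$ independent Gaussians of variances $(1\pm t)/2$. The probability is $\mathbb P(|S-a|\le|S'|)\lesssim\sqrt{1-t}$.

Since also $1-s_l(t)\lesssim1-t$, induction in (3) gives $\kappa(1)-\kappa(t)\lesssim\sqrt{1-t}$. Finally, $|s^n-t^n|\le|s-t|(1-t^n)/(1-t)$. Multiplying by $a_n$ and summing gives (5). ∎

### A.2 Proof of Proposition 3.1

Let $m=\mathbb Q(\{0\})<1$ and expand $\kappa(m+t)=\sum_nb_nt^n$. Then $b_n\ge0$ and $\sum_nb_n(1-m)^n=\kappa(1)$. Hence $\kappa\circ k$ is the Fourier transform of the finite measure
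$$b_0\delta_0+b_1\mathbb Q_0+\sum_{n\ge2}b_n\mathbb Q_0^{\star n}. \tag{6}$$

Take independent uniform points on spheres of radii $r,r'>0$. Their sum is rotation invariant and has squared length $r^2+r'^2+2rr'U$, where $U$ has a density because $d\ge2$. The sum therefore has a density on $\mathbb R^d$. Integrating over $r$ and $r'$ shows that $\mathbb Q_0^{\star2}$ is absolutely continuous. So is the last sum in (6).

If $b_1\mathbb Q_0$ is absolutely continuous, then (6) equals $b_0\delta_0+q(w)\,dw$, with $q\ge0$ radial and integrable. The function $g=(2\pi)^{d/2}\mathcal F^{-1}\sqrt q$ is then a radial filter.

Conversely, for any filter, $(\mathcal Fg)^2$ is integrable. By uniqueness of Fourier transforms, (6) equals $C\delta_0+(2\pi)^{-d}(\mathcal Fg)^2dw$. Thus $C=b_0=\kappa(m)$, and $b_1\mathbb Q_0$ is absolutely continuous.

It remains to note that $b_1=\kappa'(m)$ vanishes exactly when $m=0$ and $a_1=0$. ∎

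From now on $\mathbb Q$ has a density. Hence $C=a_0$, and a filter is a convolution square root of
$$\Phi=\sum_{n\ge1}a_nk^n.$$

## B Positivity of the filter

A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$. We use the following result.

**Theorem B.1** (Steutel and Kristiansen [16]; see [17, Section 1 and Theorem 2.1]). *Let $0<\lambda\le2$, and let $\eta\neq0$ be a positive measure on $[0,\infty)$ such that $f(s)=\int(s+b)^{-\lambda}d\eta(b)$ is finite for $s>0$. Then $f^a$ is completely monotone for every $a>0$.*

### B.1 Proof of Theorem 3.2

**Step 1: the network preserves mixtures of exponentials.** We have $k(x)^n=\int e^{-m|x|}dP^{\star n}(m)$. Therefore
$$\Phi(x)=\int e^{-m|x|}\,dM(m),\qquad M=\sum_{n\ge1}a_nP^{\star n}\neq0.$$
Also $0\le\Phi\le\kappa(1)k$, so $\Phi$ is integrable.

**Step 2: the square root.** The Fourier transform of $e^{-m|x|}$ is $c_dm(m^2+|w|^2)^{-(d+1)/2}$, with $c_d>0$. Thus $\mathcal F\Phi(w)=f(|w|^2)$, where
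$$f(s)=c_d\int\frac{m\,dM(m)}{(s+m^2)^{(d+1)/2}}.$$
Since $d\le3$, the exponent is at most $2$. Theorem B.1 gives a positive measure $\rho$ with $\sqrt{f(s)}=\int e^{-su}d\rho(u)$. Letting $s\to0$ shows that $\rho$ has mass $(\int\Phi)^{1/2}$. Letting $s\to\infty$ shows that $\rho(\{0\})=0$.

Define $g$ by (4). It is positive and integrable, and $\mathcal Fg=\sqrt{\mathcal F\Phi}$. Since $\int\mathcal F\Phi=(2\pi)^d\Phi(0)<\infty$, we have $g\in L^2$. The continuous functions $g\star g$ and $\Phi$ have the same Fourier transform, so they are equal.

**Step 3: uniqueness.** The Fourier transform of any density filter is continuous, is positive at $0$, and has square $\mathcal F\Phi>0$. It must equal $\sqrt{\mathcal F\Phi}$.

**Step 4: decay.** Let $k=e^{-|x|/\ell}$ and $0<y<1/\ell$. By Tonelli's theorem,
$$\Big(\int e^{yx_1}g\Big)^2=\int e^{yx_1}\Phi<\infty.$$
For $r\ge2$, consider the unit ball centred at $(r-1)e_1$. On it, $g\ge g(re_1)$ and $x_1\ge r-2$. Hence $g(re_1)e^{y(r-2)}$ is bounded. ∎

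### B.2 Proof of Proposition 4.1

The function $g$ is even and has finite second moment. Thus $\int|x|^2\Phi=2\int g\int|x|^2g$ and $\int\Phi=(\int g)^2$, which gives $R^2=\frac12\int|x|^2\Phi\big/\int\Phi$. Now integrate $\Phi=\sum_{n\ge1}a_ne^{-n|x|/\ell}$ term by term, using
$$\int|x|^je^{-n|x|/\ell}dx=|S^{d-1}|\,(d+j-1)!\,(\ell/n)^{d+j}$$
for $j=0$ and $j=2$. ∎

## C Obstructions to positivity

### C.1 Proof of Theorem 3.3

We use a classical fact [18, Theorem 7.1.1]. If the Fourier transform of a finite positive measure on $\mathbb R$ extends analytically from a neighbourhood of $0$ to a neighbourhood of the whole imaginary axis, then the measure has all exponential moments and its transform is entire.

By scaling, take $\ell=1$. Then $\mathcal F\Phi(w)=H(|w|^2/2)$, where
$$H(s)=\sum_{n\ge1}b_ne^{-s/n},\qquad b_n=(2\pi/n)^{d/2}a_n.$$
The function $H$ is entire and positive on $\mathbb R$. Suppose that a filter $g$ has one sign almost everywhere outside a ball $B$. Replacing $g$ by $-g$ if necessary, we have $g_1=g\mathbf 1_{B^c}\ge0$.

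**Step 1: $g$ is integrable.** Since $(\mathcal Fg)^2=\mathcal F\Phi$ is bounded and $g\mathbf 1_B\in L^1$, the function $\mathcal Fg_1$ is bounded. Parseval's identity gives $\int g_1e^{-\varepsilon|x|^2}\le\|\mathcal Fg_1\|_\infty$. Letting $\varepsilon\to0$ shows that $g_1\in L^1$. So $\mathcal Fg$ is continuous, and it equals $\pm\sqrt{H(|w|^2/2)}$ with a fixed sign.

**Step 2: $H$ has an entire square root.** The function $H(z^2/2)$ is positive on the imaginary axis, so its square root is analytic near that axis. Also $z\mapsto\mathcal F(g\mathbf 1_B)(ze_1)$ is entire. Applying the fact above to the first marginal of $g_1$, we see that $\mathcal Fg(ze_1)$ extends to an entire function. This function is even, so it equals $G(z^2/2)$ with $G$ entire and $G^2=H$.

**Step 3: this is impossible.** Since $b_1>0$ and $1-1/n\ge1/2$ for $n\ge2$, we can write
$$H(s)=b_1e^{-s}(1+r(s)),\qquad|r(s)|\lesssim e^{\operatorname{Re}s/2}\quad\text{for }\operatorname{Re}s\le0.$$
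Choose $A>0$ such that $|r|\le1/2$ for $\operatorname{Re}s\le-A$. After changing the sign of $G$ if necessary, $G(s)=\sqrt{b_1}e^{-s/2}\sqrt{1+r(s)}$ on that half-plane. The entire function
$$V(s)=G(s)-\sqrt{b_1}\,e^{-s/2}$$
is therefore bounded there. It is also bounded for $\operatorname{Re}s\ge-A$, because $H$ is. By Liouville's theorem, $V$ is constant.

By dominated convergence, $H(s)\to0$ as $s\to+\infty$, so $V=0$. Thus $H(s)=b_1e^{-s}$, and taking $s=0$ gives $\sum_{n\ge2}b_n=0$. This contradicts Lemma A.1. ∎

### C.2 Proof of Proposition 3.4

Let $\mathcal S$ be the set of measures $\rho\star\rho$, where $\rho$ is a finite positive measure on $\mathbb R^d$. We identify integrable functions with measures.

The set $\mathcal S$ is stable under dilations and positive multiples. It is also closed under weak convergence. Indeed, if $\rho_n\star\rho_n$ converges weakly, then the masses of the $\rho_n$ are bounded, and
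$$\rho_n(\pm x_i>R)^2\le(\rho_n\star\rho_n)(\pm x_i>2R)$$
shows that $(\rho_n)$ is tight. Any subsequential limit of $(\rho_n)$ is a square root of the limit.

Fix $\beta$, and suppose that every network with $L=2$ has a density filter. We will produce a measure in $\mathcal S$ whose transform has a simple complex zero. A similar use of zeros, for infinite divisibility, appears in [17, Example 2.3].

**Step 1: isolating two Hermite degrees.** Put $\psi=\alpha^2(1-k)$ and $u_j=(1-\psi)^j-\beta^{2j}$. By convexity, $0\le u_j\le k$. For $L=2$, (3) gives
$$\Phi=\alpha^2\sum_{j\ge1}(j+1)c_j^2u_j.$$
The right side depends continuously in $L^1$ on $\mu$, for the norm whose square is
$$\sum_j(j+1)c_j^2=\mathbb E[\mu(Z)^2+\dot\mu(Z)^2].$$
In this norm, a polynomial $\mu$ is the limit of the Lipschitz functions $\mu(\max(-R,\min(z,R)))$ as $R\to\infty$. Standardising an activation only multiplies $\Phi$ by a positive number. Hence $Au_j+Bu_{j'}\in\mathcal S$ for all $A,B>0$ and all distinct $j,j'\ge1$.

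**Step 2: concentrating one of them.** Since $\mathbb Q$ has a density, $k<1$ away from $0$ and $k\to0$ at infinity. So $b_\varepsilon=\sup_{|x|\ge\varepsilon}(1-\psi(x))$ lies in $[\beta^2,1)$. The mean value theorem gives
$$u_j(x)\le jb_\varepsilon^{j-1}k(x)\qquad(|x|\ge\varepsilon). \tag{7}$$
For $b\in(b_\varepsilon,1)$, we also have $u_j\ge b^j-\beta^{2j}$ on a fixed neighbourhood of $0$. It follows that $u_j/\int u_j\to\delta_0$ weakly. Letting $j'\to\infty$ in Step 1 and dilating, we obtain
$$u_j(r\,\cdot)+c\delta_0\in\mathcal S\qquad(j\ge1,\ r>0,\ c>0).$$

Let $v$ be any weak limit of functions $u_j(r\,\cdot)$. Then $v+c\delta_0\in\mathcal S$ for every $c>0$. Suppose that $\int e^{yx_1}v<\infty$ for $|y|<y_0$. By Tonelli's theorem, the same holds for any positive square root of $v+c\delta_0$. Writing $E(z)=\int e^{-izx_1}v$, we conclude that $E+c$ is the square of a holomorphic function on $|\operatorname{Im}z|<y_0$. In particular,
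$$E+c\text{ has no simple zero in }|\operatorname{Im}z|<y_0,\text{ for any }c>0. \tag{8}$$

**Step 3: case (a).** Regard $\psi$ as a function of the radius, and fix $1<\gamma'<\gamma$. Let $r_i$ minimise $\psi(r)/r^{\gamma'}$ on $[1/i,1]$. This ratio is positive and tends to $0$ as $r\to0$, so $r_i\to0$. Put $j_i=\lceil1/\psi(r_i)\rceil\gtrsim1/r_i$ and $v_i(x)=u_{j_i}(r_ix)$. Then $0\le v_i\le1$, and we have three estimates.

- For $1\le|x|\le1/r_i$, minimality gives $j_i\psi(r_i|x|)\ge|x|^{\gamma'}$. Hence $v_i(x)\le e^{-|x|^{\gamma'}}$.
- By (7), the integral of $v_i$ over $|x|>1/r_i$ is at most $r_i^{-d}j_ib_1^{j_i-1}\|k\|_1$, which tends to $0$.
- Since $d\ge2$, the mean of $1-\cos(t\omega_1)$ over $\omega\in S^{d-1}$ is $\asymp\min(1,t^2)$. Integrating against $\mathbb Q$ gives $\psi(r)\lesssim\psi(r_i)$ for $r\le r_i$. Hence $v_i\gtrsim1$ on the unit ball for large $i$.

A subsequence of $(v_i)$ therefore converges weakly to a non-zero bounded density $v$ with all exponential moments. The function $E$ is entire, and it is non-constant by the Riemann–Lebesgue lemma. By Picard's theorem it omits at most one value, and it has only countably many critical values. So $E+c$ has a simple zero for some $c>0$, contradicting (8).

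**Step 4: cases (b) and (c).** In case (b), $\psi(r)\sim c'r$ for some $c'>0$, so $u_j(x/(c'j))\to e^{-|x|}$ pointwise. The convergence also holds in $L^1$: use $\psi(r)\gtrsim r$ for $r\le1$, and (7) for $r\ge1$. We take $v=e^{-|x|}$. In case (c), we take $v=u_1(\ell\,\cdot)=\alpha^2k(\ell\,\cdot)$.

In both cases $y_0=1$, and $E(z)$ is a positive multiple of $(1+z^2)^{-\lambda}$. Here $\lambda=(d+1)/2$ or $\lambda=\nu+d/2$, so $\lambda>2$. For small $\varepsilon>0$, let $z=i\sqrt{1-\varepsilon e^{i\pi/\lambda}}$. Then
$$\operatorname{Im}z=1-\tfrac\varepsilon2\cos(\pi/\lambda)+O(\varepsilon^2)\in(0,1).$$
Since $1+z^2=\varepsilon e^{i\pi/\lambda}$, we have $E(z)<0$ and $E'(z)\neq0$. This contradicts (8) with $c=-E(z)$. ∎

### C.3 Proof of Corollary 3.5

For $0<\nu<1/2$, the standard integral formula for the Bessel function $K_\nu=K_{-\nu}$ shows that the Matérn kernel is proportional to
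$$\int_1^\infty e^{-m|x|/\ell}(m^2-1)^{-\nu-1/2}\,dm.$$
For $\nu=1/2$ it is $e^{-|x|/\ell}$. For $\gamma\le1$, the function $e^{-r^\gamma}$ is completely monotone and vanishes at infinity. Theorem 3.2 applies to all of these kernels when $d\le3$.

The cases $\nu>1/2$ and $\gamma>1$ fall under Proposition 3.4(a). Matérn kernels with $d\ge4$ fall under Proposition 3.4(c). ∎

## D Optimal dimension of the embedding

### D.1 Reducing the number of frequencies

We remove atoms by repeated partial colouring, a method used for zonoids in [21, 22]. We preserve moments exactly at each step, which makes the error small near $x=0$. We need two known results.

**Partial colouring** [19, Theorem 4, with $\delta\to0$ by compactness]. Let $v_j\in\mathbb R^M$ and $c_j\ge0$ be finite families with $\sum_je^{-c_j^2/16}\le M/16$. Then some $\xi\in[-1,1]^M$ has at least $M/2$ coordinates equal to $\pm1$ and satisfies $|\langle\xi,v_j\rangle|\le c_j|v_j|$ for all $j$.

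**Chebyshev grids** [20]. On an interval, the supremum norm of a polynomial of degree at most $Q$ is at most $\sqrt2$ times its largest modulus at the $2Q$ Chebyshev nodes. Applying this in each variable gives a grid of $(2Q)^d$ points in a cube, with constant $2^{d/2}$.

**Lemma D.1.** *Fix $D,s>0$. Let $P$ be a probability measure on $\{|w|\le\Lambda\}$, let $n\ge1$ be real, and put $t=\Lambda n^{-1/d}$. There is a probability measure $P'$ with $O(n)$ atoms such that*
$$|k_P(x)-k_{P'}(x)|\lesssim n^{-1/2}\sqrt{\log(2+t)}\,\min\{1,(t|x|)^s\}\qquad(|x|\le D). \tag{9}$$
*The constants depend only on $d$, $D$ and $s$.*

*Proof.* **Step 1: finite support.** By Carathéodory's theorem, for any $q$ there is a finitely supported probability measure on the ball with the same moments of degree less than $q$ as $P$. By Taylor's formula, replacing $P$ by this measure changes $k_P(x)$ by at most $2(\Lambda|x|)^q/q!$. For large $q$, this is below the right side of (9) for all $|x|\le D$. So we may assume that $P=\sum_{i\le N}\lambda_i\delta_{w_i}$.

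**Step 2: removing an eighth of the atoms.** Put
$$q=\lfloor(N/64)^{1/d}\rfloor,\qquad Q=\lceil2e\sqrt d\,D\Lambda+N^{1/d}\rceil,\qquad t_N=\Lambda N^{-1/d}.$$
Assume that $N$ exceeds a constant $N_0(d,s)$, chosen so that $q\ge\max(1,s)$. Order the atoms by increasing weight and let $M=\lceil N/2\rceil$. Then $\lambda_i\le2/N$ for $i\le M$.

Apply partial colouring to the following vectors:

- $(\lambda_iw_i^{\mathbf a})_{i\le M}$, with threshold $0$, for each monomial $w^{\mathbf a}$ of degree less than $q$;
- $(\lambda_i\cos(w_i\cdot x))_{i\le M}$, with threshold $c$, for each $x$ in the Chebyshev grid of $[-D,D]^d$.

Here $c$ is defined by $(2Q)^de^{-c^2/16}=N/64$, so $c\lesssim\sqrt{\log(2+t_N)}$. The hypothesis holds because $q^d+N/64\le N/32\le M/16$.

After replacing $\xi$ by $-\xi$ if necessary, at least $N/8$ coordinates equal $-1$. Let $\eta=\sum_{i\le M}\xi_i\lambda_i\delta_{w_i}$. The constraint of degree zero shows that $P+\eta$ is a probability measure. It has at most $7N/8$ atoms.

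**Step 3: the error of one removal.** Let $\Delta(x)=\int\cos(w\cdot x)\,d\eta(w)$, and note that $\eta$ has total variation at most $1$.

The vectors of the second family have norm at most $2/\sqrt N$, so $|\Delta|\le2c/\sqrt N$ on the grid. On the cube, $\Delta$ differs from its Taylor polynomial of degree $Q-1$ by at most
$$(\sqrt dD\Lambda)^Q/Q!\le2^{-Q}\lesssim N^{-1/2}.$$
The grid inequality therefore gives
$$|\Delta(x)|\lesssim N^{-1/2}\sqrt{\log(2+t_N)}\qquad(|x|\le D). \tag{10}$$

The vanishing moments of $\eta$ also give $|\Delta(x)|\le(\Lambda|x|)^q/q!\le y^q$, where $y=e\Lambda|x|/q\asymp t_N|x|$. If $y\le1/2$, then $y^q\le2^{s-q}y^s\lesssim N^{-1/2}y^s$. If $y>1/2$, we use (10). In both cases,
$$|\Delta(x)|\lesssim N^{-1/2}\sqrt{\log(2+t_N)}\,\min\{1,(t_N|x|)^s\}.$$

**Step 4: iteration.** Repeat the removal while $N>\max(n,N_0)$. At each step $t_N\le t$. The successive values of $N$ decrease geometrically, so the factors $N^{-1/2}$ sum to $O(n^{-1/2})$. This proves (9). ∎

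### D.2 Upper bound in Theorem 3.6

Let $D$ be the diameter of $\Omega$, and put $\tau=1/2+\gamma/d$. For $0<|x|\le D$, the lower bound on the density gives
$$1-k(x)\gtrsim\int_{|w|\ge1/|x|}(1-\cos(w\cdot x))\,|w|^{-d-\gamma}\,dw\asymp|x|^\gamma. \tag{11}$$

Split the frequency space into $S_0=\{|w|\le1\}$ and $S_j=\{2^{j-1}<|w|\le2^j\}$ for $j\ge1$. Then $\mathbb Q(S_j)\lesssim2^{-j\gamma}$. For $n\ge1$, set
$$J=\frac{\log_2n}d,\qquad\varepsilon=\frac\gamma{16\tau}<\frac d{16},\qquad n_j=n\,2^{-\varepsilon|j-J|}.$$

If $n_j\ge1$, apply Lemma D.1 to the conditional law of $\mathbb Q$ on $S_j$, with parameters $\Lambda=2^j$, $n_j$ and $s=2\gamma$. Give the resulting measure the mass $\mathbb Q(S_j)$. Move the mass of all other shells to the origin. This defines a probability measure $P$ with $O(1+\sum_jn_j)=O(n)$ atoms.

**Shells with $n_j\ge1$.** Considering $t\le1$ and $t\ge1$ separately, we have for $|x|\le D$
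$$\sqrt{\log(2+t)}\,\min\{1,(t|x|)^{2\gamma}\}\lesssim|x|^{\gamma/2}\,t^\gamma\min(t,1/t)^{\gamma/4}.$$
The number $t_j=2^jn_j^{-1/d}=2^{j-J+\varepsilon|j-J|/d}$ satisfies $\min(t_j,1/t_j)\le2^{-|j-J|/2}$. Up to a constant, shell $j$ therefore contributes to $|k_P(x)-k(x)|$ at most
$$2^{-j\gamma}\,n_j^{-1/2}\,t_j^\gamma\,2^{-\gamma|j-J|/8}\,|x|^{\gamma/2}=n^{-\tau}\,2^{-\gamma|j-J|/16}\,|x|^{\gamma/2}.$$
By (11), these contributions sum to $O(n^{-\tau}\sqrt{1-k(x)})$.

**The remaining shells.** For $0\le j\le J$ we have $n_j\ge n^{1-\varepsilon/d}\ge1$. So the remaining shells have $j>J+\varepsilon^{-1}\log_2n$, and their total mass is $m\lesssim n^{-\gamma/\varepsilon}=n^{-16\tau}$. Their contribution is the integral of $1-\cos(w\cdot x)$ over them. This is at most
$$\min\{2m,1-k(x)\}\le\sqrt{2m(1-k(x))}.$$

Altogether,
$$|k_P(x)-k(x)|\lesssim n^{-\tau}\sqrt{1-k(x)}\qquad(|x|\le D).$$
By (5), $|\kappa(k_P(x))-\kappa(k(x))|\lesssim n^{-\tau}$ for $0<|x|\le D$, and the difference vanishes at $x=0$. For large $n_0$, take $n$ to be a small constant times $n_0$ and use the Fourier embedding of $P$. Bounded values of $n_0$ only affect the constant. ∎

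### D.3 Lower bound in Theorem 3.6

Let $\varphi$ be any normalised embedding, and put $G(p,p')=\varphi(p)^T\varphi(p')/n_0$.

**Step 1: inverting $\kappa$.** Let $\kappa_*=\kappa(3/4)$ if $\kappa$ is even, and $\kappa_*=\max_{[-1,3/4]}\kappa$ otherwise. Since $\kappa$ is non-constant with non-negative coefficients, $\kappa_*<\kappa(1)$. Put $\varepsilon_0=(\kappa(1)-\kappa_*)/2$. Fix a cube $\Omega_0\subset\Omega$ so small that
$$k(p-p')\ge3/4\quad\text{and}\quad\kappa(k(p-p'))>\kappa_*+\varepsilon_0\qquad(p,p'\in\Omega_0).$$
We may assume $\mathcal E(\varphi)\le\varepsilon_0$, since otherwise the lower bound holds. Then $\kappa(G)>\kappa_*$ on $\Omega_0^2$.

If $\kappa$ is not even, this gives $G>3/4$. If $\kappa$ is even, it gives $|G|>3/4$. In that case, fix $p_0\in\Omega_0$ and change the signs of the vectors $\varphi(p)$ so that $G(p,p_0)>3/4$. This leaves the NTK unchanged. Since $2\arccos(3/4)<\pi/2$, all values of $G$ on $\Omega_0^2$ are now positive, so again $G>3/4$.

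On $[3/4,1)$ we have $\kappa'\ge\kappa'(3/4)>0$. Hence
$$|G(p,p')-k(p-p')|\lesssim\mathcal E(\varphi)\qquad(p,p'\in\Omega_0). \tag{12}$$

**Step 2: a rank argument.** Take a cubic grid $p_1,\dots,p_N$ in $\Omega_0$, with $2n_0\le N\lesssim n_0$ and spacing $h\asymp N^{-1/d}$. Let $\mathbf K=(k(p_i-p_j))_{ij}$ and $\mathbf G=(G(p_i,p_j))_{ij}$.

On $[-\pi/h,\pi/h]^d$, the density of $\mathbb Q$ is $\gtrsim h^{d+\gamma}$, and the functions $e^{iw\cdot p_j}$ are orthogonal. Therefore
$$\xi^T\mathbf K\xi=\int\Big|\sum_j\xi_je^{iw\cdot p_j}\Big|^2d\mathbb Q(w)\gtrsim h^\gamma|\xi|^2\qquad(\xi\in\mathbb R^N).$$

The matrix $\mathbf G$ has rank at most $n_0$, so its null space contains at least $N/2$ orthonormal vectors. Each such vector satisfies $|(\mathbf K-\mathbf G)\xi|\ge\xi^T\mathbf K\xi\gtrsim h^\gamma$. Together with (12), this bounds the Frobenius norm on both sides:
$$N^2\,\mathcal E(\varphi)^2\gtrsim\|\mathbf K-\mathbf G\|_F^2\gtrsim Nh^{2\gamma}.$$
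Thus $\mathcal E(\varphi)\gtrsim N^{-1/2}h^\gamma\asymp n_0^{-1/2-\gamma/d}$. ∎
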